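\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tool}{\ensuremath{\mathsf{EntropyCount}}}
\newcommand{\proc}{\ensuremath{\mathsf{PROC}}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\bits}{\{0,1\}}

\title{Shannon Entropy and Mutual Information\\ from a Single Model Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of Shannon entropy and mutual information for distributions sampled by Boolean circuits, given a model counter. In quantitative information flow (QIF) these quantities measure the leakage of a program, which may be exponentially small. Known methods for obtaining $k$ bits of the entropy make a number of calls that is exponential in $k$ or in the number of output bits. Golia, Juba, and Meel (CAV 2022) asked whether mutual information can be estimated efficiently with multiplicative error, however small it is.

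We show that one call suffices for both tasks. We construct a constraint $\Gamma$ of size $O((n+k)^3)$ such that the entropy of every circuit with $n$ inputs is, up to $2^{-k}$, an affine function of one projected model count of the circuit conjoined with $\Gamma$. This gives deterministic $(1\pm\varepsilon)$-estimates of mutual information from a query of size polynomial in the circuit and in $\log\frac1\varepsilon$. A counter without projection can do the same on a formula with $O(n)$ copies of the circuit, and this is optimal: black-box queries with at most $n/13$ copies incur exponential cost. In particular, the task needs $\Omega(2^m/m)$ probability-revealing conditional samples on a domain of size $2^m$. Finally, we show that bounding Shannon leakage to exponential precision is $\PP^{\NP}$-complete.
\end{abstract}

\section{Introduction}

We study information-theoretic quantities of a distribution sampled by a circuit with $n$ inputs and $m$ outputs. In QIF the circuit models a program. Its leakage is the mutual information $I(Y;Z)$ between an observation $Y$ and a secret $Z$ \cite{BKR09,Smi09}. A well-designed program may leak $2^{-100}$ bits, so a useful estimate must have small \emph{relative} error.

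The probability of any one output is a ratio of model counts, and exact methods add up the contributions of as many as $2^m$ outputs \cite{Kle12}. Lai et al.~\cite{LTXY25} accelerate this sum by decomposition and caching, without a polynomial bound on the number of calls. Golia, Juba, and Meel~\cite{GJM22} replaced the sum with a sample mean. They estimate the entropy within a factor $1\pm\varepsilon$, with confidence $1-\delta$, using $O(\frac{\min(m,n)}{\varepsilon^2}\log\frac1\delta)$ calls to a \emph{probability-revealing conditional sampling} oracle, \proc, which they implement with a sampler and a projected model counter.

They left open the corresponding problem for mutual information. The obstacle is cancellation: $H(Y)+H(Z)-H(Y,Z)$ can be exponentially smaller than each of its terms. They also asked what is gained from an oracle that reveals \emph{conditional} probabilities. Chakraborty, Kumar, and Meel~\cite{CKM23} later showed that this oracle tests equivalence of distributions with two queries. To our knowledge, however, every previous method for estimating mutual information with relative error uses, in the worst case, either
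\begin{itemize}
\item a number of calls exponential in $m$, or
\item a number of calls polynomial in $1/I(Y;Z)$.
\end{itemize}

\subsection{Our contribution}

Our main result is that entropy can be computed to exponential precision with neither enumeration nor sampling. We conjoin the circuit with a hashing constraint that depends only on $n$ and the precision $k$, and make one call to a projected model counter. The answer determines the entropy up to $2^{-k}$ (Theorem~\ref{thm:main}). The reduction is deterministic and takes time polynomial in $k$, whereas a sample mean needs about $4^k$ calls. This precision survives the cancellation above, so we obtain multiplicative estimates of mutual information and of conditional mutual information (Corollary~\ref{cor:mi}).

We then determine what access to the circuit this requires. Without projection, one count of a formula containing $O(n)$ copies of the circuit suffices (Theorem~\ref{thm:plain}). With at most $n/13$ copies per query, every black-box algorithm has exponential cost, even if it may also sample (Corollary~\ref{cor:lower}). Both oracles proposed in \cite{GJM22} use a single copy. Thus the question of Golia, Juba, and Meel has a negative answer for their oracles, and a positive answer for the counter with which they implemented \proc.

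The starting point of our algorithm is the relation between entropy and the number of distinct outcomes in a subsample. This relation is known in statistics; see Chao, Wang, and Jost~\cite{CWJ13}. Hashing as a tool for counting goes back to Stockmeyer~\cite{Sto83}. Our step is to put both the subsampling rate and a short hash seed among the projected variables, so that the counter averages over them \emph{exactly}.

The lower bound is a reduction from set disjointness. Such reductions were used for sketches of divergences by Guha, Indyk, and McGregor~\cite{GIM08}. Communication arguments for distribution testing appear in \cite{BCG19,CKM23}. We credit other ingredients where they are used.

\subsection{On the application to Quantitative Information Flow}

Comparing the entropies of two circuits with a constant gap is $\mathsf{SZK}$-complete \cite{GV99}. Much less was known at high precision. Yasuoka and Terauchi~\cite{YT10} proved that deciding whether the Shannon leakage of a loop-free program exceeds a threshold is $\PP$-hard. Chadha and Ummels~\cite{CU12} placed this problem in the counting hierarchy. Even for $k$ bits, the definition suggests two nested levels of counting: one for the probability of each output, and one for the sum.

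We show that one level suffices. Computing $k$ bits of the leakage is equivalent to $\#\mathrm{SAT}$. Bounding it with an exponentially small gap is $\PP^{\NP}$-complete (Theorem~\ref{thm:complexity}). By contrast, min-entropy leakage about one secret bit needs the second level, unless the counting hierarchy collapses. Our results concern reductions and query complexity, and we report no experiments.

\subsection{Organization of the rest of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} describes and analyzes \tool. Section~\ref{sec:plain} removes the projection, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:qif} classifies the QIF problems, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Logarithms written $\log$ have base $2$, and $\gamma$ is Euler's constant. A \emph{formula} is a Boolean circuit with one output. The Tseitin encoding converts it to CNF without changing any count below. We write $\#\psi$ for the number of solutions of $\psi$, and call this a \emph{plain} count. The \emph{projected} count $\#_X\psi$ is the number of assignments to the variables $X$ that extend to a solution.

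As in \cite{GJM22}, $\varphi(U,V)$ is a \emph{circuit formula} if each assignment to $U$ extends to at most one solution. We put $n=|U|$ and assume that $\varphi$ is satisfiable. It is \emph{total} if every assignment to $U$ extends, in which case $\#\varphi=2^n$. A uniformly random solution makes every set $T\subseteq U\cup V$ a random variable, with entropy $H(T)$. For any three sets of variables,
\begin{equation}\label{eq:cmi}
I(Y;Z\mid C)=H(Y,C)+H(Z,C)-H(Y,Z,C)-H(C).
\end{equation}
Entropy, conditional entropy and mutual information are special cases.

For a distribution $D$ and a set $S$, the oracle \proc{} returns a sample $x$ from $D$ conditioned on $S$, together with $D(x)$. The conditional-probability oracle also returns $D(x)/D(S)$. An evaluation oracle returns $D(x)$ for a given $x$.

\paragraph{Copies of a circuit.}
An \emph{$r$-copy formula} has the form
\[
\Lambda\bigl(X,\varphi(U^1,V^1),\dots,\varphi(U^r,V^r)\bigr),
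\]
where the $U^i,V^i$ are disjoint blocks of the variables $X$, and $\Lambda$ is any Boolean function. Its \emph{width} is $|X|$. The function $\Lambda$ may force the input of one copy to depend on the outputs of others.

\paragraph{Packing.}
Any constant number of non-adaptive counts can be obtained from one count. Suppose that $\#\psi_1,\dots,\#\psi_c<2^w$. Add a selector $i\in\{1,\dots,c\}$ and $(c-1)w$ padding bits. In branch $i$, require $\psi_i$, leave $(i-1)w$ padding bits free, and force all other unused variables to zero. The new count is $\sum_i2^{(i-1)w}\#\psi_i$, whose base-$2^w$ digits are the original counts.

The branches can share their copies of $\varphi$, so packing $r$-copy formulas gives an $r$-copy formula. Projected counts are packed in the same way, after copying the projected variables of each branch into a common block.

\section{\tool: Computing Entropy with One Count}\label{sec:alg}

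\subsection{Technical Overview}

Keep each input of the circuit independently with probability $1/j$. An output with $M$ preimages survives with probability $1-(1-1/j)^M$. This is about $1$ for $j\le M$ and about $M/j$ for $j>M$. Summing over $j\le J$ gives
\[
\sum_{j=1}^J\Bigl(1-\bigl(1-\tfrac1j\bigr)^M\Bigr)\approx M\ln\frac JM+(1-\gamma)M .
\]
The right side contains the term $-M\ln M$ that this output contributes to the entropy. So the entropy can be read from the expected number of surviving outputs, summed over $j$.

Two sources of error remain. First, the approximation has an absolute error of order $1$. We append $s$ dummy input bits, so that $M\ge2^s$ and the relative error is $O(2^{-s})$. Second, a random set of inputs has an exponentially long description. We use a $d$-wise independent set instead, which changes each survival probability by only $2^{-\Omega(d)}$. The sum of expectations then becomes a count of triples (rate, seed, surviving output), which is a projected model count.

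\subsection{Algorithm Description}

Given $n$ and $k\ge1$, set
\[
s=k+3,\qquad \nu=n+s,\qquad J=2^{\nu+s},\qquad b=2\nu+s,\qquad d=6(\nu+s+2).
\]
Let $W$ be a block of $s$ dummy variables. Let $A$ be a block of $\log J+bd$ variables. It encodes an integer $j\in\{1,\dots,J\}$ and a polynomial $h$ of degree less than $d$ over $\mathbb F_{2^b}$. We embed $\bits^\nu$ in this field by padding with zeros, and read field elements as integers in $[0,2^b)$. Define
\begin{equation}\label{eq:gamma}
\Gamma(A,U,W)=\bigl[\,j\cdot h(U,W)<2^b\,\bigr],
\end{equation}
where the product is taken in the integers. By Horner's rule, $\Gamma$ has size $O(db^2)=O((n+k)^3)$.

\begin{algorithm}[h]
\caption{$\tool(\varphi,T,k)$}\label{alg:main}
\begin{algorithmic}[1]
\State Construct $\Gamma$ from \eqref{eq:gamma}
\State $P\gets\#_{A\cup T}(\varphi\wedge\Gamma)$ and $N\gets2^s\,\#\varphi$
\State \Return $\displaystyle\hat H=\frac1{\ln2}\Bigl(\frac{P}{2^{bd}N}-\ln\frac JN-1+\gamma\Bigr)$, evaluated to within $2^{-k}/8$
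\end{algorithmic}
\end{algorithm}

For a total formula, $N=2^\nu$ is known. Otherwise we pack the two counts into one. The field can be constructed in deterministic polynomial time \cite{Sho90}. Logarithms and $\gamma$ can be evaluated in time polynomial in the number of digits \cite{BM80}.

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
For every circuit formula $\varphi$, every set $T$ of its variables and every $k\ge1$, the quantity $\hat H$ in Algorithm~\ref{alg:main} satisfies
\[
|\hat H-H(T)|\le\tfrac23\,2^{-k}.
\]
Hence $H(T)$ can be computed to within $2^{-k}$ deterministically, in time $\mathrm{poly}(|\varphi|,k)$, with one call to a projected model counter on a formula with one copy of $\varphi$.
\end{theorem}

We first bound the effect of limited independence. The argument is that of Even et al.~\cite{EGLNV98}.

\begin{lemma}\label{lem:indep}
Let $\lambda\ge1$ be an integer and $d=6(\lambda+2)$. If $E_1,\dots,E_M$ are $d$-wise independent events, each of probability $p>0$, then
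\[
\bigl|\Pr[\text{no $E_i$ occurs}]-(1-p)^M\bigr|\le2^{-\lambda}.
\]
\end{lemma}
\begin{proof}
Suppose first that $Mp\le d/6$. By the Bonferroni inequalities, both quantities lie between the partial sums of $\sum_i(-1)^i\binom Mip^i$ that end at $i=d-1$ and at $i=d$. They therefore differ by at most $\binom Mdp^d\le(eMp/d)^d\le2^{-d}$.

Otherwise, apply this bound to the first $M'=\lfloor d/(6p)\rfloor\le M$ events. Since $M'p\ge\lambda+1$, both quantities lie between $0$ and $(1-p)^{M'}+2^{-d}\le e^{-\lambda-1}+2^{-d}\le2^{-\lambda}$.
\end{proof}

Next we evaluate the contribution of one output. For $B\subseteq\bits^\nu$, let
\[
\Phi(B)=\sum_{j=1}^J\Pr_h\bigl[\exists x\in B:\ j\cdot h(x)<2^b\bigr],
\]
where $h$ is uniformly random.

\begin{lemma}\label{lem:phi}
If $|B|=M\ge1$, then
\[
\Bigl|\Phi(B)-M\Bigl(\ln\frac JM+1-\gamma\Bigr)\Bigr|\le3+\frac{M^2}{2J}.
\]
\end{lemma}
\begin{proof}
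Fix $j$. The events $j\cdot h(x)<2^b$, for $x\in B$, are $d$-wise independent. Each has probability $p_j=\lceil2^b/j\rceil/2^b$. By Lemma~\ref{lem:indep} with $\lambda=\log J$, the $j$th term of $\Phi(B)$ is within $1/J$ of $1-(1-p_j)^M$. Replacing $p_j$ with $1/j$ changes this by at most $M2^{-b}\le1/J$. Hence $\Phi(B)$ is within $2$ of
\[
F=\sum_{j=1}^J\bigl(1-(1-1/j)^M\bigr).
\]

Let $G(x)=1-e^{-M/x}$, with $G(0)=1$. This function is decreasing. For $j\ge2$ we have $e^{-1/(j-1)}\le1-1/j\le e^{-1/j}$. So the $j$th term of $F$ lies in $[G(j),G(j-1)]$, and this also holds for $j=1$. The integral $\int_{j-1}^jG$ lies in the same interval. The lengths of these intervals telescope, and therefore
\[
\Bigl|F-\int_0^JG\Bigr|\le1.
\]

Finally, $\int_0^JG=M\,g(J/M)$, where $g(R)=\int_0^R(1-e^{-1/x})\,dx$. Substituting $t=1/x$ and integrating by parts gives
\[
g(R)=R(1-e^{-1/R})+\int_{1/R}^\infty\frac{e^{-t}}t\,dt=\ln R+1-\gamma+o(1)\qquad(R\to\infty).
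\]
Consequently, for every $R>0$,
\[
g(R)-(\ln R+1-\gamma)=\int_R^\infty\Bigl(\frac1x-1+e^{-1/x}\Bigr)dx\in\Bigl[0,\frac1{2R}\Bigr],
\]
because the integrand lies between $0$ and $1/(2x^2)$. Taking $R=J/M$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each value $y$ that $T$ takes, let $B_y$ be the set of pairs $(u,w)\in\bits^\nu$ such that $u$ extends to a solution of $\varphi$ with $T=y$. Put $M_y=|B_y|$. Then
\[
2^s\le M_y\le2^\nu,\qquad \sum_yM_y=N,\qquad \Pr[T=y]=M_y/N.
\]
An assignment $(j,h,y)$ to $A\cup T$ extends to a solution of $\varphi\wedge\Gamma$ exactly when some $x\in B_y$ has $j\cdot h(x)<2^b$. There are $2^{bd}$ polynomials $h$, so $P=2^{bd}\sum_y\Phi(B_y)$.

The error for $y$ in Lemma~\ref{lem:phi} is at most $M_y(3\cdot2^{-s}+2^{-s-1})$. Thus $P/(2^{bd}N)$ is within $3.5\cdot2^{-s}$ of
\[
\sum_y\frac{M_y}N\Bigl(\ln\frac N{M_y}+\ln\frac JN+1-\gamma\Bigr)=H(T)\ln2+\ln\frac JN+1-\gamma .
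\]
The theorem follows, since $3.5\cdot2^{-s}/\ln2\le\frac23\,2^{-k}$.
\end{proof}

\begin{corollary}\label{cor:mi}
For every circuit formula $\varphi$, all sets of variables $Y,Z,C$ and every $\varepsilon\in(0,1]$, one can compute $\hat I$ with
\[
(1-\varepsilon)\,I(Y;Z\mid C)\le\hat I\le(1+\varepsilon)\,I(Y;Z\mid C)
\]
deterministically, in time $\mathrm{poly}(|\varphi|,\log\frac1\varepsilon)$, with one call to a projected model counter.
\end{corollary}
\begin{proof}
Write $I=I(Y;Z\mid C)$. We claim that $I=0$ or $I\ge2^{1-4n}$. If $I>0$, then $Y$ and $Z$ are dependent given some value $c$ of $C$. Suppose that $N_c$ solutions have $C=c$. Given $c$, some joint probability differs from the product of its marginals by at least $N_c^{-2}$. By Pinsker's inequality,
\[
I\ge\frac{N_c}{\#\varphi}\cdot2N_c^{-4}\ge2^{1-4n}.
\]

Compute the four entropies in \eqref{eq:cmi} with $k=4n+3+\lceil\log\frac1\varepsilon\rceil$, packing all counts into one. The resulting estimate is within $\varepsilon2^{-4n-1}$ of $I$. Return $0$ if it is below $2^{-4n}$, and return the estimate otherwise. By the claim, we return $0$ exactly when $I=0$, and in the other case the error is at most $\varepsilon I$.
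\end{proof}

\section{Removing the Projection}\label{sec:plain}

Toda and Watanabe~\cite{TW92} showed that a projected count can be recovered from one plain count in deterministic polynomial time. Their reduction uses polynomially many copies of the formula. We now show that linearly many suffice for our task.

\begin{theorem}\label{thm:plain}
There is a randomized algorithm that computes $I(Y;Z\mid C)$ to within $2^{-k}$, with probability at least $1-\delta$, in time $\mathrm{poly}(|\varphi|,k,\log\frac1\delta)$. It makes one call to a plain model counter, on an $r$-copy formula with $r=O(n+k+\log\frac1\delta)$. For a $(1\pm\varepsilon)$-estimate, $r=O(n+\log\frac1{\varepsilon\delta})$ suffices.
\end{theorem}

We make each projected assignment contribute $1$ if it has no extension, and a multiple of a large power of two otherwise. The answer is then in the low-order bits of the count. We use the small-bias generator of Alon et al.~\cite{AGHP92} to obtain an odd number of extensions, an idea from Naik, Regan, and Sivakumar~\cite{NRS95} and Gupta~\cite{Gup98}.

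\begin{lemma}\label{lem:unproject}
Let $\psi(X,W)$ be a formula, let $\pi=2^{-|X|}\#_X\psi$, and let $\eta,\delta\in(0,\frac12]$. In randomized polynomial time one can construct a formula $\Theta$ with $O(\log\frac1{\eta\delta})$ copies of $\psi$ such that, with probability at least $1-\delta$, an estimate of $\pi$ to within $\eta$ can be read from $\#\Theta$.
\end{lemma}
\begin{proof}
Let $L=\lceil\log\frac1{\eta^2\delta}\rceil$. Choose a uniformly random affine map $a:\mathbb F_2^L\to\mathbb F_2^{|X|}$. Its values are uniform and pairwise independent. Let $S_i=\{w:\psi(a(i),w)\}$, and let $K$ be the number of $i\in\mathbb F_2^L$ with $S_i=\varnothing$. By Chebyshev's inequality, $1-K/2^L$ is within $\eta$ of $\pi$, except with probability $\delta/4$. It remains to compute $K$ for a fixed $a$.

Let $p=|W|$, and read $w\in\bits^p$ as an integer. For uniform $\alpha,\beta\in\mathbb F_{2^{p+2}}$, put $g(w)=\langle\beta,\alpha^w\rangle$. Here the inner product is that of bit vectors modulo $2$, and $\alpha^0=1$. Repeated squaring gives a polynomial-size circuit for $g$.

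If $S$ is nonempty, then $\sum_{w\in S}\alpha^w$ is a nonzero polynomial in $\alpha$ of degree less than $2^p$. Its value is nonzero with probability at least $3/4$. Thus $|\{w\in S:g(w)=1\}|$ is odd with probability at least $3/8$.

Draw $t=8(L+\lceil\log\frac2\delta\rceil)$ such functions $g_1,\dots,g_t$ independently. Let $\Theta$ have an $L$-bit variable $i$, bits $e_1,\dots,e_t$ and blocks $W_1,\dots,W_t$, and set
\[
\Theta=\bigwedge_{j=1}^t\Bigl[(e_j=0\wedge W_j=0)\ \vee\ \bigl(e_j=1\wedge\psi(a(i),W_j)\wedge g_j(W_j)=1\bigr)\Bigr].
\]
Then
\[
\#\Theta=\sum_i\prod_{j=1}^t\bigl(1+|\{w\in S_i:g_j(w)=1\}|\bigr).
\]
If $S_i$ is empty, the $i$th product equals $1$. Otherwise its factors are independent, and each is even with probability at least $3/8$. By Hoeffding's inequality, at least $t/8\ge L+1$ of them are even, except with probability $e^{-t/8}\le2^{-L}\delta/2$.

A union bound over $i$ shows that $\#\Theta\equiv K\pmod{2^{L+1}}$, except with probability $\delta/2$. Since $0\le K\le2^L$, this determines $K$.
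\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
By \eqref{eq:cmi} and packing, it suffices to compute one entropy $H(T)$ using non-adaptive plain counts. We may assume $\delta\le\frac12$.

We first shorten $T$. Add variables $T'=RT$, where $R$ is a random matrix over $\mathbb F_2$ with $2n+\lceil\log\frac1\delta\rceil$ rows. Since $T$ takes at most $2^n$ values, $R$ is injective on them except with probability $\delta/2$. In that case $H(T')=H(T)$.

Run \tool{} on $\varphi\wedge[T'=RT]$ and $T'$. The count $\#\varphi$ is already plain. To estimate $P$, apply Lemma~\ref{lem:unproject} with $X=A\cup T'$, failure probability $\delta/2$, and
\[
\eta=2^{-k-|T'|}/J .
\]
Since $P=\pi\cdot J2^{bd+|T'|}$ and $N\ge2^s\ge16$, this changes $\hat H$ by at most $2^{-k}/(N\ln2)\le2^{-k}/8$. The total error is at most $(\frac23+\frac18+\frac18)2^{-k}<2^{-k}$.

Each copy of $\psi$ contains one copy of $\varphi$. Naming its arguments by fresh variables does not change the count. So $\Theta$ is an $r$-copy formula with $r=O(\log\frac1{\eta\delta})=O(n+k+\log\frac1\delta)$. The multiplicative statement follows as in Corollary~\ref{cor:mi}.
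\end{proof}

\section{Linearly Many Copies Are Necessary}\label{sec:lower}

An \emph{$r$-copy algorithm} knows the variables of $\varphi$, but not $\varphi$ itself. It adaptively submits $r$-copy formulas. For each it receives the plain count and a uniformly random solution, if one exists. Its \emph{cost} is the worst-case total width of its queries. We do not restrict its running time or the complexity of the functions $\Lambda$. The algorithm of Theorem~\ref{thm:plain} is of this kind and has polynomial cost.

\begin{theorem}\label{thm:lower}
Let $q,r\ge1$ and $n\ge6q+3$. Consider total circuit formulas with $n$ inputs and outputs $V=(Y,Z)$, where $|Y|=q+2$ and $Z$ is a uniform bit. Every $r$-copy algorithm that distinguishes
\[
I(Y;Z)\ge2^{-4q-1}\qquad\text{from}\qquad I(Y;Z)\le2^{-5q-1}
\]
with probability at least $2/3$ has cost $\Omega(2^{q/2-r}/r^2)$. For $r=1$ the cost is $\Omega(2^q)$.
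\end{theorem}

The hard instances show why projection enters the problem: a small mutual information can count the strings \emph{missing} from the range of a function.

Let $g:\bits^p\to\bits^q\cup\{\bot\}$, and let $c\ge1$ be an integer. The circuit $\mathsf{Mask}_c(g)$ has input bits $Z,Z'$ and input strings $a\in\bits^q$, $x\in\bits^p$ and $w\in\bits^{p+c+1}$. It outputs
\[
Y=\begin{cases}(a,Z)&\text{if }w=0,\\ (g(x),Z')&\text{otherwise.}\end{cases}
\]
The first branch leaks the secret, but is rare. The second branch hides this leak at every $a$ in the range of $g$.

\begin{lemma}\label{lem:mask}
Let $K$ be the number of strings in $\bits^q$ outside the range of $g$, and let $\theta=2^{-(p+q+c+1)}$. For $\mathsf{Mask}_c(g)$,
\[
\theta K\le I(Y;Z)\le\theta(K+2^{-c}).
\]
\end{lemma}
\begin{proof}
Write $Y=(Y_1,Y_2)$. Since $Y_1$ is independent of $Z$, we have $I(Y;Z)=I(Y_2;Z\mid Y_1)$. The value $Y_1=\bot$ contributes nothing.

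Fix $y\in\bits^q$. Then $\Pr[Y_1=y,\,w=0]=\theta$. The probability $\mu_y=\Pr[Y_1=y,\,w\ne0]$ is zero if $y$ is outside the range of $g$, and is at least $2^{-p-1}$ otherwise. Given $Y_1=y$, the bit $Y_2$ copies $Z$ with probability $\rho=\theta/(\theta+\mu_y)$, and is otherwise an independent fair bit. The conditional mutual information is therefore
\[
1-H_2\Bigl(\frac{1+\rho}2\Bigr)=\frac1{\ln2}\sum_{i\ge1}\frac{\rho^{2i}}{2i(2i-1)}\le\rho^2,
\]
where $H_2$ is the binary entropy. The inequality holds because the series has nonnegative coefficients and equals $1$ at $\rho=1$.

Each $y$ outside the range thus contributes exactly $\theta$. Every other $y$ contributes between $0$ and $(\theta+\mu_y)\rho^2\le\theta^22^{p+1}$. These other contributions total at most $\theta^22^{p+q+1}=\theta2^{-c}$.
\end{proof}

In $\ell$-party \emph{set disjointness}, the inputs are subsets $S_1,\dots,S_\ell$ of a universe of size $u$. Player $j$ sees every set except $S_j$. The players share randomness, communicate by broadcast, and must decide with probability $2/3$ whether $\bigcap_jS_j$ is empty. This requires $\Omega(u)$ bits for $\ell=2$ \cite{KS92}, and $\Omega(\sqrt u/(2^\ell\ell))$ bits in general \cite{She14}. We simulate counting queries using an idea of H\aa stad and Goldmann~\cite{HG91}.

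\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $r+1\le2^q$, since the bound is trivial otherwise. Let $S_1,\dots,S_{r+1}\subseteq\bits^q$ be an instance of disjointness. For $j\in\{1,\dots,2^q\}$ and $y\in\bits^q$, define
\[
g(j,y)=\begin{cases}y&\text{if }j\le r+1\text{ and }y\notin S_j,\\ \bot&\text{otherwise.}\end{cases}
\]
The strings missing from the range of $g$ are exactly those in $\bigcap_jS_j$.

Let $\varphi$ describe $\mathsf{Mask}_q(g)$, with $Z$ copied to the output. Here $p=2q$, so there are $6q+3$ inputs, and we add unused inputs to reach $n$. We have $\theta=2^{-4q-1}$. By Lemma~\ref{lem:mask}, $I(Y;Z)\ge2^{-4q-1}$ if the sets intersect, and $I(Y;Z)\le2^{-5q-1}$ otherwise.

The value of $\varphi(u,v)$ depends on at most one of the sets, whose index is determined by $u$. Consider an $r$-copy query of width $w$. Any assignment to its variables involves at most $r$ of the $r+1$ sets. Give this assignment to the first player whose own set is not involved. That player can evaluate the query on it. This partition of the assignments does not depend on the sets.

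Each player announces how many of its assignments are solutions, using $w+1$ bits. The sum is the count. To sample, the players use shared randomness to choose one of them with probability proportional to the announced number. That player announces a uniformly random solution among its own assignments.

The query is thus simulated with $(r+1)(w+1)+w\le(2r+3)w$ bits. An algorithm of cost $B$ gives a protocol with $(2r+3)B$ bits, and the disjointness bounds finish the proof.
\end{proof}

\begin{corollary}\label{cor:lower}
The following hold for algorithms with success probability $2/3$.
\begin{enumerate}
\item Estimating $I(Y;Z)$ within a factor $2^{m/4}$, for a distribution $D$ of pairs $(Y,Z)$ on $m$ bits, requires $\Omega(2^m/m)$ queries. This holds even with \proc, the conditional-probability oracle, the evaluation oracle, and an oracle returning $D(S)$ for arbitrary sets $S$.
\item If $r\le n/13$, then every $r$-copy algorithm that estimates mutual information within a factor $2^{n/20}$, or entropy to within $2^{-n}$, has cost $2^{\Omega(n)}$.
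\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, take $q=m-3$ and $n=6q+3$. Each listed oracle is simulated by $O(1)$ one-copy queries $\varphi\wedge[V\in S]$, each of width $O(m)$. For $m\ge7$, a factor-$2^{m/4}$ estimate separates the two cases of Theorem~\ref{thm:lower}, whose ratio is $2^q$.

For the second part, take $q=\lfloor(n-3)/6\rfloor$. Then $q/2-r\ge n/156-1$. For large $n$, a factor-$2^{n/20}$ estimate separates the two cases. So do estimates of $H(Y)$ and $H(Y,Z)$ to within $2^{-n}$, since $I(Y;Z)=H(Y)+1-H(Y,Z)$. Taking medians of constantly many runs makes both entropy estimates correct with probability $2/3$.
\end{proof}

The first bound is within a factor $O(m)$ of reading the entire distribution. The second bound and Theorem~\ref{thm:plain} show that polynomial cost becomes possible at $\Theta(n)$ copies.

\section{Application to Quantitative Information Flow}\label{sec:qif}

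\subsection{QIF Formulation}

A loop-free program is a circuit with uniformly random inputs. Some of its inputs form the secret $Z$, and its outputs $Y$ are observed. We consider three promise problems. Each comes with rationals $\alpha<\beta$ written in binary, so the gap may be exponentially small.
\begin{itemize}
\item \textsc{Precise Leakage}: decide whether $I(Y;Z)\ge\beta$ or $I(Y;Z)\le\alpha$.
\item \textsc{Precise Entropy Difference}: given two circuits, decide whether the difference of their output entropies is at least $\beta$ or at most $\alpha$.
\item \textsc{Precise Attack}: the program also has an input chosen by the attacker. Decide whether some choice gives $I(Y;Z)\ge\beta$, or every choice gives $I(Y;Z)\le\alpha$.
\end{itemize}

We use the following complete problems from the counting hierarchy \cite{Wag86,Tor91}. In each, $\psi$ is a formula and the thresholds are in binary.
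\[
\begin{array}{ll}
\PP^{\NP}: & \text{is } |\{a:\forall w\,\neg\psi(a,w)\}|\ge K_0\,?\\[2pt]
\NP^{\PP}: & \text{is there a $v$ with } |\{a:\neg\psi(v,a)\}|\ge K_0\,?\\[2pt]
\PP^{\PP}: & \text{is } |\{a:|\{w:\psi(a,w)\}|\ge\tau\}|\ge K_0\,?
\end{array}
\]

\subsection{The Complexity of Shannon Leakage}

\begin{theorem}\label{thm:complexity}
\leavevmode
\begin{enumerate}
\item \textsc{Precise Leakage} and \textsc{Precise Entropy Difference} are $\PP^{\NP}$-complete, and \textsc{Precise Attack} is $\NP^{\PP}$-complete, under polynomial-time many-one reductions.
\item Computing the output entropy of a circuit to within $2^{-k}$, with $k$ in unary, is equivalent to $\#\mathrm{SAT}$ under deterministic polynomial-time Turing reductions. So is estimating $I(Y;Z)$ within a factor $2$, even for single bits $Y$ and $Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1, membership.} In the first two problems, the quantity is a signed sum of at most three entropies of total formulas. Apply Theorem~\ref{thm:main} with $2^{-k}\le(\beta-\alpha)/8$. The total error is at most $(\beta-\alpha)/4$, and each $N$ is a known power of two. It therefore suffices to compare a rational linear combination of the counts $P$ with a rational threshold computable in polynomial time.

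Each $P$ is in $\#\mathsf P^{\NP}$: guess the projected assignment, and ask the oracle whether it extends. The sign of an integer combination of such functions is decidable in $\PP^{\NP}$ \cite{FFK94}. For \textsc{Precise Attack}, guess the attacker's input and use $\PP^{\NP}\subseteq\mathsf P^{\PP}$ \cite{Tod91}.

\emph{Part 1, hardness.} Given $\psi(a,w)$ and $K_0$, let $g(a,w)=a$ if $\psi(a,w)$ holds, and let $g(a,w)=\bot$ otherwise. The range of $g$ misses exactly the strings $a$ with $\forall w\,\neg\psi(a,w)$. By Lemma~\ref{lem:mask}, the circuit $\mathsf{Mask}_1(g)$ with $\beta=\theta K_0$ and $\alpha=\theta(K_0-\frac12)$ is an equivalent instance of \textsc{Precise Leakage}.

Moreover, $I(Y;Z)=H(Y,Z'')-H(Y,Z)$ for a fresh uniform bit $Z''$. This gives hardness of \textsc{Precise Entropy Difference}. For \textsc{Precise Attack}, use the same construction with $\psi(v,a)$, and let the attacker choose $v$.

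\emph{Part 2.} The upper bounds follow from Theorem~\ref{thm:main}, Corollary~\ref{cor:mi} and \cite{TW92}. The proof of Corollary~\ref{cor:mi} reduces the second task to the first. It remains to show that the second is $\#\mathsf P$-hard, for which we follow an argument of Aaronson and Arkhipov~\cite{AA13}.

Let $\psi$ have $p$ variables and $K$ solutions, and let $0\le\tau\le K$ be an integer. Draw a bit $Z$ and a string $x\in\bits^p$. With probability $1/2$, let $Y$ be a fresh random bit. Otherwise let $Y=\psi(x)$ if $Z=1$, and $Y=[x<\tau]$ if $Z=0$.

The two probabilities $\Pr[Y=1\mid Z]$ lie in $[\frac14,\frac34]$ and differ by $\Delta=(K-\tau)/2^{p+1}$. Pinsker's inequality and the $\chi^2$ bound on relative entropy give $\Delta^2/2\le I(Y;Z)\le2\Delta^2$. A factor-$2$ estimate $\hat I$ thus satisfies
\[
(K-\tau)/4\le2^p\sqrt{\hat I}\le K-\tau .
\]
Start at $\tau=0$ and repeatedly add $\lceil2^p\sqrt{\hat I}\,\rceil$ to $\tau$. This preserves $\tau\le K$ and removes at least a quarter of $K-\tau$. After $O(p)$ steps we obtain $\hat I=0$, and then $\tau=K$.
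\end{proof}

Approximate counting is possible in $\mathsf{BPP}^{\NP}$ \cite{Sto83}. Hence part 2 and Toda's theorem~\cite{Tod91} show that an approximate counter cannot replace the exact one in Corollary~\ref{cor:mi}, unless the polynomial hierarchy collapses.

\subsection{Beyond Shannon Leakage}

The two levels of counting do not merge for every leakage measure. For a uniform secret bit, the \emph{min-entropy leakage} \cite{Smi09} is $\log(2\mathcal V)$, where $\mathcal V=\sum_y\max_z\Pr[Y=y,Z=z]$. The following simple observation parallels the hardness of the same-decision probability \cite{CXD12}.

\begin{lemma}
Computing the min-entropy leakage of a circuit about one secret bit, to within $2^{-n-2}$, is $\PP^{\PP}$-hard under polynomial-time Turing reductions.
\end{lemma}
\begin{proof}
Given $\psi(a,w)$ with $w\in\bits^p$, let $N_a=|\{w:\psi(a,w)\}|$. For $0\le\tau\le2^p$, consider the following circuit on $(Z,a,w)$. It outputs $a$ if $Z=1$ and $\psi(a,w)$ holds, or if $Z=0$ and $w<\tau$. Otherwise it outputs a special symbol $\bot_Z$. Then
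\[
2^n(1-\mathcal V)=\sum_a\min(N_a,\tau).
\]
The stated precision determines this integer. Its values at $\tau$ and $\tau-1$ differ by $|\{a:N_a\ge\tau\}|$.
\end{proof}

An analogue of Theorem~\ref{thm:main} for this measure would therefore give $\PP^{\PP}=\mathsf P^{\PP}$, which collapses the counting hierarchy.

\section{Conclusion}\label{sec:concl}

One projected model count determines the entropy of a circuit to exponential precision, and hence its mutual information to small relative error. Conditional sampling cannot do this efficiently, even with exact probabilities. Plain counting can, once a query may contain linearly many copies of the circuit.

We have not settled the bounding problem of \cite{YT10} with no gap at all. The entropy is a sum of exponentially many logarithms, and we cannot rule out that it differs from a given rational by a doubly exponentially small amount. For the entropy of a single circuit, we also do not know whether the gapped problem is $\PP^{\NP}$-hard under many-one reductions. Our hard instances use a difference of two entropies.

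On the practical side, the constraint $\Gamma$ contains finite-field multiplications, which current counters are likely to find difficult. The analysis needs only that the hash function preserve the survival probabilities in Lemma~\ref{lem:phi}. Is there a constraint with this property on which existing counters perform well?

\end{document}
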